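\documentclass[a4paper,11pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=26mm]{geometry}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\textup{\theenumi}}
\newcommand{\pair}[2]{\langle #1,#2\rangle}
\newcommand{\XX}{\mathcal X}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\weakly}{\rightharpoonup}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Argmin}{Argmin}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

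\begin{document}
\title{\sffamily Variable Bregman Distances Force Strong Convergence\\
Exactly in Reflexive Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that, in every reflexive real Banach space and for every
Legendre function, the Bregman distance can be adjusted along the
iterations so that the orbits of Bregman monotone algorithms become
relatively compact. The adjustments depend only on the iterates, and
they can be arbitrarily small and arbitrarily rare. As a result, the
proximal point algorithm, forward-backward minimization, and Bregman
projections in arbitrary order converge strongly as soon as there is
a solution in the interior of the domain. Conversely, in a
nonreflexive space, no adjustment makes the inexact proximal point
algorithm always converge, even weakly. The distances can be chosen
to decrease globally in $L^p$, $1<p<+\infty$, but not in Tsirelson's
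space.
\end{abstract}

\section{Introduction}

Variable quasi-Bregman monotone sequences were introduced by Nguyen
\cite{Nguyen} as a common extension of Bregman monotone sequences
\cite{BBC03} and variable metric quasi-Fej\'er sequences \cite{CV}.
Their convergence theory is conditional. Weak convergence requires a
hypothesis that separates weak cluster points
\cite[Proposition~2.7]{Nguyen}, which is typically obtained from
uniqueness of the solution or from weak sequential continuity of the
gradients; see also \cite[Theorem~2.8]{BuiC}. The latter property
fails for the duality mapping of $L^p[0,1]$ when $p\neq2$. Strong
convergence requires knowing that the Bregman distance to the solution
set vanishes along a subsequence \cite[Proposition~2.12]{Nguyen}. With
a fixed distance, strong convergence can fail even in Hilbert spaces
\cite{BLW,Guler,Hundal,KM}. The established remedy is to anchor the
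iteration at a reference point, in the manner of Haugazeau or Halpern
\cite{BC01,BC03,KT,RS}, at the price of Fej\'er or Bregman
monotonicity; see the discussion in \cite{KP}.

In \cite{BuiC,CV,Nguyen}, the variation of the distance is a
perturbation that the analysis must tolerate. We ask in which spaces
it can instead be used to produce convergence, and we show that these
are exactly the reflexive spaces (Theorem~\ref{t:char}). In a
reflexive space we construct one rule, independent of the problem and
of the algorithm, for choosing the distance from the past iterates.
Under this rule the proximal and projection algorithms of
\cite{Nguyen} converge in norm, without anchoring and without
assumptions of coercivity, weak continuity, uniform convexity, or
regularity.

The mechanism is as follows. Lowering the distance at the current
iterate lowers the distance to every solution, and the total of these
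drops is finite. We arrange that a noncompact orbit would cause an
infinite total drop. In a Hilbert space, orthogonal projections make
this elementary. The main task is to do it without orthogonality, and
we accomplish it with a nonlinear Gram--Schmidt process. The idea of
deforming the geometry along observed directions goes back to Shor's
space dilation \cite{Shor}. A different game of forced convergence,
played with slices, characterizes the Radon--Nikod\'ym property
\cite{DM}. We use the following terminology.

\begin{definition}[\cite{BBC01,BuiC,Nguyen}]
Let $\XX$ be a real Banach space. A \emph{kernel} is a lower
semicontinuous convex function $f\colon\XX\to\left]-\infty,+\infty
\right]$ that is G\^ateaux differentiable on
$U=\inte\dom f\neq\varnothing$. Its \emph{Bregman distance} is
\begin{equation}
D^f(x,y)=f(x)-f(y)-\pair{x-y}{\nabla f(y)}\qquad(x\in\XX,\;y\in U).
\end{equation}
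For kernels with the same domain, $f\succcurlyeq g$ means that
$D^f\geq D^g$. If $\XX$ is reflexive, $f$ is \emph{Legendre} when
$\partial f$ is single-valued and locally bounded on its domain,
$\partial f^*$ is locally bounded on its domain, and $f$ is strictly
convex on the convex subsets of $\dom\partial f$. In that case, if $C$
is a closed convex set that meets $U$, then $P_C^fy$ denotes the
minimizer of $D^f(\cdot,y)$ over $C$.
\end{definition}

Section~\ref{s:2} reduces the problem to the construction of an object
that we call a reservoir. Reservoirs are built in Section~\ref{s:3}.
Algorithms are treated in Section~\ref{s:4}, and the two converse
results are proved in Section~\ref{s:5}.

\medskip\noindent{\bf Notation and background.}
We write $\to$ and $\weakly$ for strong and weak convergence;
compactness refers to the norm topology unless otherwise stated.
$\Gamma_0(\XX)$ is the class of proper lower semicontinuous convex
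functions, $\iota_C$ is the indicator function of $C$, and
$\ell^1_+(\NN)$ is the set of summable nonnegative sequences. The
relation $u\in\partial_\varepsilon\varphi(x)$ means that
$\varphi(x)+\pair{y-x}{u}\leq\varphi(y)+\varepsilon$ for every $y$. The
gradient of a kernel is locally bounded and norm-to-weak$^*$
continuous on $U$, and
\begin{equation}\label{e:3pt}
D^f(z,y)=D^f(z,x)+D^f(x,y)+\pair{z-x}{\nabla f(x)-\nabla f(y)}.
\end{equation}
If $f$ is Legendre, then $\dom\partial f=U$ \cite[Theorem~5.6]{BBC01}.
The graph of a maximally monotone operator is sequentially closed in
the strong$\times$weak topology.

A reflexive space has an equivalent norm that is smooth and locally
uniformly convex \cite{Troyanski}, \cite[Chapter~VII]{DGZ}. In
Sections~\ref{s:2}--\ref{s:4} we use such a norm and set
$q=\|\cdot\|^2/2$ and $J=\nabla q$. Then $y_n\weakly y$ and
$\|y_n\|\to\|y\|$ imply $y_n\to y$, and
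\begin{equation}\label{e:qb}
(\|x\|-\|y\|)^2\leq2D^q(x,y)\leq(\|x\|+\|y\|)^2.
\end{equation}
Since $D^q$ is continuous and vanishes only on the diagonal, any two
relatively compact sequences satisfy
\begin{equation}\label{e:cons}
D^q(x_n,y_n)\to0\quad\Rightarrow\quad x_n-y_n\to0.
\end{equation}

\section{Adaptive Bregman monotonicity}\label{s:2}

\begin{definition}
Let $f$ be a kernel on a real Banach space and set $U=\inte\dom f$. A
\emph{rule} for $f$ assigns to every finite sequence $(x_0,\dots,x_n)$
in $U$ a kernel $f_n$ with $\dom f_n=\dom f$. Given a rule, a point
$z\in\dom f$ is a \emph{target} of $(x_n)_{n\in\NN}\in U^\NN$ if there
exist $(\eta_n)_{n\in\NN}$ and $(\varepsilon_n)_{n\in\NN}$ in
$\ell^1_+(\NN)$ such that
\begin{equation}\label{e:target}
(\forall n\in\NN)\quad
D^{f_n}(z,x_{n+1})\leq(1+\eta_n)D^{f_n}(z,x_n)+\varepsilon_n.
\end{equation}
The rule is:
\begin{enumerate}
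\item \emph{monotone} if, along every sequence in $U$,
\begin{equation}\label{e:mon}
(\forall n\in\NN)(\forall z\in\dom f)\quad
D^{f_{n+1}}(z,x_{n+1})\leq D^{f_n}(z,x_{n+1});
\end{equation}
\item \emph{ordered} if, along every sequence in $U$,
$(\forall n\in\NN)$ $f_n\succcurlyeq f_{n+1}$;
\item \emph{compactifying} if it is monotone and every sequence that
has a target is relatively compact.
\end{enumerate}
\end{definition}

\begin{remark}
Inequality \eqref{e:target} is what one step of a Bregman monotone
algorithm with kernel $f_n$ provides. Together with \eqref{e:mon}, it
makes the sequence quasi-Bregman monotone with respect to $\{z\}$
relative to $(f_n)_{n\in\NN}$ \cite[Definition~2.4]{Nguyen}. Ordered
rules are monotone, and they obey the condition
$(1+\eta_n)f_n\succcurlyeq f_{n+1}$ of \cite[Section~4]{Nguyen}.
\end{remark}

\begin{definition}\label{d:res}
Let $\XX$ be a reflexive real Banach space and let $S$ be a set of
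\emph{states} with a distinguished element $s_0$. Suppose that each
$s\in S$ comes with a real-valued kernel $h_s$, a function
$d_s\colon\XX\to\left[0,+\infty\right[$, and a \emph{successor}
$s[x]\in S$ for every $x$ such that $d_s(x)>0$. A \emph{run} is a
finite or infinite sequence $s_{j+1}=s_j[u_j]$ starting at $s_0$, and
its \emph{drops} at $z\in\XX$ are
\begin{equation}
G_j(z)=D^{h_{s_j}}(z,u_j)-D^{h_{s_{j+1}}}(z,u_j).
\end{equation}
These data form a \emph{reservoir} if the following hold:
\begin{itemize}
\item[(R1)] All drops are nonnegative.
\item[(R2)] If an infinite run satisfies $\inf_jd_{s_j}(u_j)>0$, then
$\sum_jG_j(z)=+\infty$ for every $z\in\XX$.
\item[(R3)] Every bounded sequence such that
$\inf_{s\in S}\varlimsup_nd_s(x_n)=0$ is relatively compact.
\item[(R4)] For every $\rho>0$ there exists $\kappa(\rho)$ such that,
along every run and for $\|x\|,\|z\|\leq\rho$,
\[
\|\nabla h_{s_m}(x)\|\leq\kappa(\rho)
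\Big(1+\big(\textstyle\sum_{j<m}G_j(z)\big)^{1/2}\Big).
\]
\end{itemize}
The reservoir is \emph{ordered} if $h_s-h_{s[x]}$ is always convex.
\end{definition}

We shall see in Theorem~\ref{t:res} that every reflexive space has a
reservoir. This yields our main result.

\begin{theorem}\label{t:main}
Let $\XX$ be a reflexive real Banach space, let $f\in\Gamma_0(\XX)$ be
Legendre, let $\tau\in\left]0,1\right]$, and let $r\colon\NN\to\NN$ be
nondecreasing and unbounded. Then there exists a compactifying rule
for $f$ such that the following hold:
\begin{enumerate}
\item\label{t:maini}
$f_n=f+g_n$, where $g_n-(\tau/4)q$ is a real-valued kernel and $g_0$
does not depend on $x_0$. In particular, $f_n$ is Legendre and
$f_n\succcurlyeq f$.
\item\label{t:mainii}
For every $n$, at most $r(n)$ indices $m\in\{1,\dots,n\}$ satisfy
$f_m\neq f_{m-1}$.
\item\label{t:mainiii}
Suppose that \eqref{e:target} holds and set
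$M=(D^{f_0}(z,x_0)+\sum_n\varepsilon_n)\prod_n(1+\eta_n)$. Then
$(\nabla g_n)_{n\in\NN}$ converges uniformly on bounded sets and, for
$\|x\|,\|z\|\leq\rho$,
\begin{equation}\label{e:small}
\sup_{n\in\NN}\|\nabla g_n(x)\|\leq
\tau\rho+\kappa(\rho)\big(\tau+\sqrt{\tau M}\big),
\end{equation}
where $\kappa$ does not depend on $f$, $\tau$, or $r$.
\item\label{t:mainiv}
If $\XX$ has an ordered reservoir, the rule can be chosen ordered.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix a reservoir and set $\lambda_k=4^{-k-1}\tau$. For every
\emph{level} $k\geq1$ we maintain a state $s_{k,n}$, with
$s_{k,0}=s_0$, and we set
\begin{equation}\label{e:gn}
g_n=\lambda_0q+\sum_{k\geq1}\lambda_kh_{s_{k,n}}.
\end{equation}
We also maintain a counter $c_n$, with $c_0=0$. Once $x_{n+1}$ is
known, call $k$ \emph{eligible} if
\begin{equation}\label{e:elig}
d_{s_{k,n}}(x_{n+1})>1/k\quad\text{and}\quad c_n+k\leq r(n+1).
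\end{equation}
If some level is eligible, update the smallest one by setting
$s_{k,n+1}=s_{k,n}[x_{n+1}]$ and $c_{n+1}=c_n+1$. Everything else is
left unchanged.

At most $n$ levels have been updated by time $n$, so \eqref{e:gn} is a
finite combination of real-valued kernels. Hence $f_n$ is strictly
convex and supercoercive, and $\partial f_n=\partial f+\nabla g_n$.
This gives \ref{t:maini}. By induction $c_n\leq r(n)$, which gives
\ref{t:mainii}. The rule is monotone by (R1), and it is ordered if the
reservoir is, which gives \ref{t:mainiv}.

Now suppose that \eqref{e:target} holds. Set
$\Delta_n=D^{f_n}(z,x_{n+1})-D^{f_{n+1}}(z,x_{n+1})\geq0$ and
$b_n=D^{f_n}(z,x_n)+\sum_{i<n}\Delta_i$. Then
$b_{n+1}\leq(1+\eta_n)b_n+\varepsilon_n$, and therefore
\begin{equation}\label{e:M}
\sup_{n\in\NN}D^{f_n}(z,x_n)\leq M\quad\text{and}\quad
\sum_{n\in\NN}\Delta_n\leq M.
\end{equation}
Since $D^{f_n}\geq\lambda_0D^q$, the sequence $(x_n)_{n\in\NN}$ is
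bounded by \eqref{e:qb}. The updates of level $k$ form a run in which
$d_{s_j}(u_j)>1/k$ and whose drops at $z$ sum to at most
$M/\lambda_k$. By (R2), this run is finite. Let $\overline{s}_k$ be
its last state.

Fix $k$, and take $n_0$ such that no level in $\{1,\dots,k\}$ is
updated at a step $n\geq n_0$. We claim that $c_n+k\leq r(n+1)$ for
$n$ large. This is clear if $(c_n)_{n\in\NN}$ is bounded. Otherwise,
updates occur at some steps $n\geq n_0$. Each of them concerns a level
$k'>k$ and thus leaves us with
$c_{n+1}+k\leq c_n+k'\leq r(n+1)\leq r(n+2)$. Steps without an update
preserve the inequality, which proves the claim. For $n$ large, $k$ is
not eligible, so the first condition in \eqref{e:elig} must fail.
Thus $\varlimsup_nd_{\overline{s}_k}(x_n)\leq1/k$, and (R3) shows that
$(x_n)_{n\in\NN}$ is relatively compact.

\ref{t:mainiii}: By (R4), $\lambda_k\|\nabla h_{s_{k,n}}(x)\|\leq
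\kappa(\rho)(\lambda_k+\sqrt{\lambda_kM})$ for $\|x\|,\|z\|\leq\rho$.
Summing over $k$ gives \eqref{e:small}. These bounds are summable and
each term of \eqref{e:gn} is eventually independent of $n$, so the
gradients converge uniformly on bounded sets.
\end{proof}

The next result takes the place of
\cite[Propositions~2.7 and~2.12]{Nguyen}.

\begin{proposition}\label{p:conv}
Under the rule of Theorem~\ref{t:main}, let $(x_n)_{n\in\NN}$ be a
sequence in $U$ that has a target $z\in U$, and suppose that a
subsequence satisfies $x_{k_n}\weakly\overline{x}$. Then the following
hold:
\begin{enumerate}
\item\label{p:convi}
$\overline{x}\in U$, $x_{k_n}\to\overline{x}$, and
$D^{f_{k_n}}(\overline{x},x_{k_n})\to0$.
\item\label{p:convii}
If $\overline{x}$ is a target, then $x_n\to\overline{x}$.
\item\label{p:conviii}
If $D^{f_n}(x_{n+1},x_n)\to0$, then $x_{n+1}-x_n\to0$ and
$\nabla f_{k_n}(x_{k_n})-\nabla f_{k_n}(x_{k_n+1})\weakly0$.
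\end{enumerate}
\end{proposition}

\begin{proof}
\ref{p:convi}: Relative compactness gives $x_{k_n}\to\overline{x}$.
Take $\rho>0$ and $\beta\in\RR$ such that $f(z+v)\leq\beta$ whenever
$\|v\|\leq\rho$. For such $v$, \eqref{e:M} yields
\[
\beta\geq f(x_n)+\pair{z+v-x_n}{\nabla f(x_n)}
\geq f(z)-M+\pair{v}{\nabla f(x_n)}.
\]
Hence $(\nabla f(x_n))_{n\in\NN}$ is bounded. By reflexivity and the
closedness of the graph of $\partial f$, we get
$\overline{x}\in\dom\partial f=U$. Finally,
$D^{f_n}(\overline{x},x_n)\leq
\pair{x_n-\overline{x}}{\nabla f_n(x_n)-\nabla f_n(\overline{x})}$,
and these gradients are bounded by \eqref{e:small}.

\ref{p:convii}: By \eqref{e:target} and \eqref{e:mon},
$a_n=D^{f_n}(\overline{x},x_n)$ satisfies
$a_{n+1}\leq(1+\eta_n)a_n+\varepsilon_n$, so it converges
\cite[Lemma~2.2]{CV}. Its limit is $0$ by \ref{p:convi}. Hence
$D^q(\overline{x},x_n)\to0$, and \eqref{e:cons} applies.

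\ref{p:conviii}: The first assertion follows from \eqref{e:cons}. The
limit $H$ of $(\nabla g_n)_{n\in\NN}$ is norm-to-weak continuous
because the convergence is uniform on bounded sets. Hence
$\nabla f_{k_n}(x_{k_n})$ and $\nabla f_{k_n}(x_{k_n+1})$ both converge
weakly to $\nabla f(\overline{x})+H\overline{x}$.
\end{proof}

\section{Construction of reservoirs}\label{s:3}

In a Hilbert space, one can take as states the finite-dimensional
subspaces $F$, with $h_F=\dist(\cdot,F)^2/2$ and $F[x]=F+\RR x$. In a
Banach space, enlarging $F$ still lowers this function, but there is
no reason why it should lower its Bregman distance. We overcome this
by measuring the distance from a base point that moves at each update.

\begin{theorem}\label{t:res}
Every reflexive real Banach space $\XX$ has a reservoir.
\end{theorem}

\begin{proof}
A state is a pair $s=(F,y)$, where $F$ is a finite-dimensional
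subspace and $y\in F$, and $s_0=(\{0\},0)$. For $x\in\XX$, let
$v=P^q_{x+F}\,y$ and set
\begin{equation}
h_s(x)=D^q(v,y)=\min_{w\in x+F}D^q(w,y),\quad d_s(x)=\dist(x,F),\quad
s[x]=(F+\RR x,v).
\end{equation}
Note that $v\in F+\RR x$. The optimality condition for $v$ is
\begin{equation}\label{e:orth}
Jv-Jy\in F^\perp.
\end{equation}
Let $z\in\XX$. For $w\in z+F$, we have $(w-v)-(z-x)\in F$. Thus
\eqref{e:3pt} and \eqref{e:orth} give
\begin{equation}\label{e:id}
D^q(w,y)=D^q(w,v)+h_s(x)+\pair{z-x}{Jv-Jy}.
\end{equation}
Minimizing over $w$, we obtain
\begin{equation}\label{e:Dh}
h_s(z)-h_s(x)-\pair{z-x}{Jv-Jy}=\min_{w\in z+F}D^q(w,v).
\end{equation}
The right-hand side lies between $0$ and $D^q(v+z-x,v)$. Hence $h_s$
is convex, continuous, and G\^ateaux differentiable, with
$\nabla h_s(x)=Jv-Jy$, and \eqref{e:Dh} is a formula for
$D^{h_s}(z,x)$.

(R1): Set $s'=s[x]$. The function $h_{s'}$ is nonnegative and vanishes
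on $F+\RR x$. Hence $h_{s'}(x)=0$ and $\nabla h_{s'}(x)=0$, so that
\begin{equation}\label{e:R1}
D^{h_{s'}}(z,x)=h_{s'}(z)=\min_{w\in z+F+\RR x}D^q(w,v)
\leq D^{h_s}(z,x).
\end{equation}

(R4): Set $\Pi_s(z)=D^q(z,y)-h_s(z)$. Taking $w=z$ in \eqref{e:id}
gives $D^{h_s}(z,x)=D^q(z,v)-\Pi_s(z)$, while \eqref{e:R1} gives
$D^{h_{s'}}(z,x)=D^q(z,v)-\Pi_{s'}(z)$. The drop is therefore
$\Pi_{s'}(z)-\Pi_s(z)$. Since $\Pi_{s_0}=0$, every run
$s_j=(F_j,y_j)$ satisfies
\begin{equation}\label{e:tel}
\sum_{j<m}G_j(z)=\Pi_{s_m}(z).
\end{equation}
Because $y\in F$, we have $h_s(z)\leq D^q(z+y,y)$. Hence
\[
\Pi_s(z)\geq q(z)-q(z+y)+\|y\|^2\geq\|y\|^2/2-\|y\|\,\|z\|,
\]
and consequently
\begin{equation}\label{e:yb}
\|y\|\leq2\|z\|+\sqrt{2\Pi_s(z)}.
\end{equation}
Moreover, $D^q(v,y)\leq D^q(x,y)$ and \eqref{e:qb} give
$\|v\|\leq\|x\|+2\|y\|$. Thus
$\|\nabla h_s(x)\|\leq\|x\|+3\|y\|$, and (R4) follows from
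\eqref{e:tel} and \eqref{e:yb}.

(R2): Consider an infinite run with $\dist(u_j,F_j)\geq\delta>0$.
Since $y_{j+1}\in u_j+F_j$ and $y_0,\dots,y_j\in F_j$, we have
\begin{equation}\label{e:sep}
\|y_i-y_j\|\geq\delta\quad\text{whenever}\quad i\neq j.
\end{equation}
Suppose that $\sum_jG_j(z)<+\infty$ for some $z$. Then
$(y_j)_{j\in\NN}$ is bounded by \eqref{e:tel} and \eqref{e:yb}. For
$m\geq j$, \eqref{e:orth} gives $Jy_m-Jy_j\in F_j^\perp$, whence
$\pair{y_j}{Jy_m}=\|y_j\|^2$. In particular, $\|y_j\|$ increases to
some $\rho>0$. By reflexivity, along a subsequence, $Jy_m\weakly y^*$
and $y_m\weakly\overline{y}$, where $\|y^*\|\leq\rho$ and
$\|\overline{y}\|\leq\rho$. We obtain first
$\pair{y_j}{y^*}=\|y_j\|^2$ for every $j$, and then
$\pair{\overline{y}}{y^*}=\rho^2$. Hence $\|\overline{y}\|=\rho$, and
the subsequence converges strongly. This contradicts \eqref{e:sep}.

(R3): A bounded sequence which, for every $\delta>0$, is eventually
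within $\delta$ of some finite-dimensional subspace is totally
bounded.
\end{proof}

In the classical spaces, the global order of \cite{Nguyen} can be
maintained as well.

\begin{proposition}\label{p:ord}
Let $\XX$ be isomorphic to a closed subspace of one of the following:
\begin{enumerate}
\item\label{p:ordi}
A smooth reflexive space in which $D^q(x,y)\geq\sigma\|x-y\|^2/2$ for
some $\sigma>0$ and all $x,y$.
\item\label{p:ordii}
$L^p(\mu)$, where $1<p<+\infty$ and $\mu$ is $\sigma$-finite.
\end{enumerate}
Then $\XX$ has an ordered reservoir.
\end{proposition}

\begin{proof}
Ordered reservoirs pass to closed subspaces and to isomorphic copies,
so it suffices to treat the listed spaces.

\ref{p:ordi}: Here $J^{-1}=\nabla q^*$ is $\sigma^{-1}$-Lipschitzian.
Hence, for $u$ and $e$ in $\XX^*$,
\begin{equation}\label{e:sm}
\|u+e\|^2\leq\|u\|^2+2\pair{J^{-1}u}{e}+\sigma^{-1}\|e\|^2.
\end{equation}
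Set $K_m=(1+\sigma^{-1})\prod_{0\leq i<m}(1+4^{-i})$ and
$K=\sup_mK_m<+\infty$. A state $s$ consists of a finite-dimensional
subspace $F$ and functionals $e_1^*,\dots,e_m^*$ such that every
$u=\sum_{j\leq m}t_je_j^*$ satisfies
\begin{equation}\label{e:st}
\dist(J^{-1}u,F)\leq2^{-m}\|u\|\quad\text{and}\quad
\|u\|^2\leq K_m\sum_{j\leq m}t_j^2.
\end{equation}
Initially $F=\{0\}$ and $m=0$. By duality,
$\sum_j\pair{x}{e_j^*}^2\leq K\|x\|^2$ for every $x$. Hence
\[
h_s=q-\frac{\sigma}{2K}\sum_{j\leq m}\pair{\cdot}{e_j^*}^2
\]
is convex and $\|\nabla h_s(x)\|\leq(1+\sigma)\|x\|$. With
$d_s=\dist(\cdot,F)$, (R3) and (R4) hold.

To define $s[x]$, take a unit vector $e_{m+1}^*\in F^\perp$ with
$\pair{x}{e_{m+1}^*}=d_s(x)$. For $u$ as above, \eqref{e:sm} and
\eqref{e:st} give
\[
\|u+te_{m+1}^*\|^2\leq\|u\|^2+2^{1-m}|t|\,\|u\|+\sigma^{-1}t^2
\leq(1+4^{-m})\|u\|^2+(1+\sigma^{-1})t^2.
\]
Thus the second condition in \eqref{e:st} holds for $m+1$. Since
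$J^{-1}$ is homogeneous and maps finite-dimensional spheres to compact
sets, we can enlarge $F$ so that the first one holds too. The function
$h_s-h_{s[x]}$ is convex, which gives (R1). Along an infinite run,
$G_j(z)=\sigma(2K)^{-1}(d_{s_j}(u_j)-\pair{z}{e_{j+1}^*})^2$ and
$\pair{z}{e_j^*}\to0$, which gives (R2).

\ref{p:ordii}: If $p\leq2$, then \ref{p:ordi} applies with
$\sigma=p-1$ \cite{BCL}. Let $p>2$. After a change of density, $\mu$
is a probability measure, and thus $L^p\subset L^2$. For $R\geq1$, let
$\psi_R$ be the even convex $C^1$ function with $\psi_R(0)=0$ and
$\psi_R'(t)=\int_0^t|\xi|^{p-2}1_{\{|\xi|>R\}}\,d\xi$. A state is a
pair $s=(F,R)$, where $F\subset L^p$ is a finite-dimensional subspace,
and $s_0=(\{0\},1)$. Let $P_F$ be the $L^2$-orthogonal projector onto
$F$ and set
\[
h_s(x)=\tfrac12\|x-P_Fx\|_2^2+\int\psi_R(x)\,d\mu,\qquad
d_s(x)=\|x-P_Fx\|_2+\int_{|x|>2R}|x|^p\,d\mu.
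\]
Then $\|\nabla h_s(x)\|\leq\|x\|_p+\|x\|_p^{p-1}$, which gives (R4). A
sequence as in (R3) is relatively compact in $L^2$ and its $p$th
powers are uniformly integrable. It is therefore relatively compact in
$L^p$ by Vitali's theorem.

Let $s[x]=(F',R')$, where $F'=F+\RR x$ and $R'\geq R+1$ is so large
that $\int_{2R<|x|\leq R'}|x|^p\,d\mu\geq
\frac12\int_{|x|>2R}|x|^p\,d\mu$. Then $h_s-h_{s[x]}$ is convex, which
gives (R1). If $2R<|b|\leq R'$ and $|a|\leq|b|/4$, then
\[
D^{\psi_R-\psi_{R'}}(a,b)\geq
\int_{|b|/2}^{|b|}(t-|a|)\,t^{p-2}\,dt\geq2^{-p-1}|b|^p.
\]
On the set where $|x|>2R$ and $|z|>|x|/4$, we have $|z|>R/2$ and
$|x|^p\leq4^p|z|^p$. The drop at $z$ is therefore the sum of
$\frac12\|(x-P_Fx)-(P_{F'}-P_F)z\|_2^2$ and of a nonnegative term which
is at least
\[
2^{-p-1}\bigg(\frac12\int_{|x|>2R}|x|^p\,d\mu
-4^p\int_{|z|>R/2}|z|^p\,d\mu\bigg).
\]
Along an infinite run, $\|(P_{F_{j+1}}-P_{F_j})z\|_2\to0$ and
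$R_j\to+\infty$. Hence $G_j(z)\to0$ forces $d_{s_j}(u_j)\to0$, which
gives (R2).
\end{proof}

\section{Applications}\label{s:4}

Throughout this section, $\XX$ is a reflexive real Banach space, $f$
is Legendre, $U=\inte\dom f$, and $f_n$ is obtained from
$(x_0,\dots,x_n)$ by the rule of Theorem~\ref{t:main}.

Let $A\colon\XX\to2^{\XX^*}$ be maximally monotone with
$\dom A\cap U\neq\varnothing$, and let $\gamma>0$. By the sum and
surjectivity theorems of \cite{Rock}, the operator
$B=\partial(f_n-\tau q/4)+\gamma A$ is maximally monotone and
$\nabla f_n+\gamma A=\tau J/4+B$ is onto. It is also strictly
monotone. Thus $(\nabla f_n+\gamma A)^{-1}$ is a single-valued map
from $\XX^*$ to $U$, and the exact iterations below are well defined.

\subsection{Proximal point and forward-backward algorithms}

We allow for a forward step as in \cite{NguyenFB} and for errors as in
\cite{Kiwiel}.

\begin{theorem}\label{t:prox}
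Let $\varphi$ and $\psi$ be in $\Gamma_0(\XX)$, with $\psi$ finite and
G\^ateaux differentiable on $U$. Set $\Phi=\varphi+\psi$ and suppose
that $U\cap\Argmin\Phi\neq\varnothing$. Let $(\gamma_n)_{n\in\NN}$ be
strictly positive numbers such that $\sum_n\gamma_n=+\infty$ and
$\gamma_nD^\psi\leq D^f$ on $U\times U$, let
$(\varepsilon_n)_{n\in\NN}\in\ell_+^1(\NN)$, and let
$(x_n)_{n\in\NN}\in U^\NN$ satisfy
\begin{equation}\label{e:alg}
(\forall n\in\NN)\quad
\nabla f_n(x_n)-\gamma_n\nabla\psi(x_n)-\nabla f_n(x_{n+1})
\in\partial_{\varepsilon_n}(\gamma_n\varphi)(x_{n+1}).
\end{equation}
Then the following hold:
\begin{enumerate}
\item\label{t:proxi}
$(x_n)_{n\in\NN}$ converges strongly to a point in $U\cap\Argmin\Phi$.
\item\label{t:proxii}
If $\varepsilon_n\equiv0$, then $(\Phi(x_n))_{n\geq1}$ is
nonincreasing and, for every $z\in U\cap\Argmin\Phi$ and $n\geq1$,
$\Phi(x_n)-\Phi(z)\leq D^{f_0}(z,x_0)/\sum_{k<n}\gamma_k$.
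\end{enumerate}
\end{theorem}

\begin{proof}
Let $z\in U\cap\dom\varphi$. By convexity,
$\psi(x_{n+1})\leq\psi(z)+\pair{x_{n+1}-z}{\nabla\psi(x_n)}
+D^\psi(x_{n+1},x_n)$. Combining this with \eqref{e:alg},
\eqref{e:3pt}, and $\gamma_nD^\psi\leq D^{f_n}$, we get
\begin{equation}\label{e:desc}
\gamma_n\big(\Phi(x_{n+1})-\Phi(z)\big)+D^{f_n}(z,x_{n+1})
\leq D^{f_n}(z,x_n)+\varepsilon_n.
\end{equation}
Thus every $z\in U\cap\Argmin\Phi$ is a target and, by \eqref{e:mon},
\begin{equation}\label{e:sum}
\sum_{n\in\NN}\gamma_n\big(\Phi(x_{n+1})-\Phi(z)\big)
\leq D^{f_0}(z,x_0)+\sum_{n\in\NN}\varepsilon_n.
\end{equation}

\ref{t:proxi}: By \eqref{e:sum}, $\varliminf\Phi(x_n)=\min\Phi$. The
sequence is relatively compact and $\Phi$ is lower semicontinuous, so
some strong cluster point $\overline{x}$ minimizes $\Phi$. By
Proposition~\ref{p:conv}, $\overline{x}$ lies in $U$. It is therefore
a target, and $x_n\to\overline{x}$.

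\ref{t:proxii}: Take $z=x_n$ in \eqref{e:desc}, and then use
\eqref{e:sum}.
\end{proof}

\begin{remark}
For $\psi=0$ and $\varepsilon_n\equiv0$, \eqref{e:alg} is the
algorithm of \cite[Theorem~4.1]{Nguyen}. None of the additional
hypotheses in items (iii) and (iv) of that theorem is needed. In the
spaces of Proposition~\ref{p:ord}, which include the Sobolev spaces
$W^{m,p}$ for $1<p<+\infty$, the kernels can be chosen so that
$f_n\succcurlyeq f_{n+1}\succcurlyeq f$, as required there.
\end{remark}

\subsection{Common zeros and convex feasibility}

\begin{theorem}\label{t:zer}
Let $(A_i)_{i\in I}$ be an at most countable family of maximally
monotone operators from $\XX$ to $2^{\XX^*}$ such that
$Z=U\cap\bigcap_{i\in I}\zer A_i\neq\varnothing$, let
$\inf_n\gamma_n>0$, and let $\mathrm{i}\colon\NN\to I$ satisfy one of
the following:
\begin{enumerate}
\item\label{t:zeri}
For every $j\in I$ there exists $M_j$ such that $\mathrm{i}$ takes the
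value $j$ on every set of $M_j$ consecutive integers.
\item\label{t:zerii}
$I$ is finite and $\mathrm{i}$ takes every value infinitely often.
\end{enumerate}
Let $x_0\in U$ and iterate
$x_{n+1}=(\nabla f_n+\gamma_nA_{\mathrm{i}(n)})^{-1}(\nabla f_n(x_n))$.
Then $(x_n)_{n\in\NN}$ converges strongly to a point in $Z$.
\end{theorem}

\begin{proof}
We have $\gamma_n^{-1}(\nabla f_n(x_n)-\nabla f_n(x_{n+1}))\in
A_{\mathrm{i}(n)}x_{n+1}$. By monotonicity and \eqref{e:3pt},
\begin{equation}\label{e:firm}
(\forall z\in U\cap\zer A_{\mathrm{i}(n)})\quad
D^{f_n}(z,x_{n+1})+D^{f_n}(x_{n+1},x_n)\leq D^{f_n}(z,x_n).
\end{equation}
Hence every point of $Z$ is a target and, by \eqref{e:mon},
$\sum_nD^{f_n}(x_{n+1},x_n)<+\infty$.
Proposition~\ref{p:conv}\ref{p:conviii} and the closedness of the
graphs show that $x_{n+1}-x_n\to0$ and that, whenever $l_n\to+\infty$,
\begin{equation}\label{e:cl}
x_{l_n}\to x\;\text{ and }\;\mathrm{i}(l_n)\equiv j
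\quad\Rightarrow\quad x\in\zer A_j.
\end{equation}
Take a subsequence $x_{k_n}\to\overline{x}\in U$. By
Proposition~\ref{p:conv}\ref{p:convii}, it suffices to show that
$\overline{x}\in Z$.

\ref{t:zeri}: Given $j\in I$, choose $l_n$ such that
$k_n\leq l_n<k_n+M_j$ and $\mathrm{i}(l_n)=j$. Then
$x_{l_n}\to\overline{x}$, and \eqref{e:cl} applies.

\ref{t:zerii}: We use an argument familiar in finite dimension; see
\cite{BB97}. Suppose that
$I_0=\{j\in I\mid\overline{x}\in\zer A_j\}\neq I$, and let $l_n$ be
the first index $l\geq k_n$ such that $\mathrm{i}(l)\notin I_0$. By
\eqref{e:firm}, \eqref{e:mon}, and
Proposition~\ref{p:conv}\ref{p:convi},
$D^{f_{l_n}}(\overline{x},x_{l_n})\leq
D^{f_{k_n}}(\overline{x},x_{k_n})\to0$. Hence
$x_{l_n}\to\overline{x}$ by \eqref{e:cons}. Along a subsequence,
$\mathrm{i}(l_n)$ is a constant $j\notin I_0$, which contradicts
\eqref{e:cl}.
\end{proof}

With a single operator, Theorem~\ref{t:zer} gives the strong
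convergence of the proximal point algorithm for monotone inclusions.
With normal cone operators, it gives the following.

\begin{corollary}\label{c:proj}
Let $C_1,\dots,C_m$ be closed convex subsets of $\XX$ with a common
point in $U$, let $\mathrm{i}\colon\NN\to\{1,\dots,m\}$ take every
value infinitely often, let $x_0\in U$, and iterate
$x_{n+1}=P^{f_n}_{C_{\mathrm{i}(n)}}x_n$. Then $(x_n)_{n\in\NN}$
converges strongly to a point in $U\cap C_1\cap\dots\cap C_m$.
\end{corollary}

\begin{remark}
The periodic case is the algorithm of \cite[Corollary~4.6]{Nguyen}.
With a fixed Hilbertian distance, the conclusion of
Corollary~\ref{c:proj} fails for two convex sets \cite{Hundal} and for
three subspaces \cite{KM}.
\end{remark}

\section{Converse results}\label{s:5}

Given a rule, an \emph{inexact proximal sequence} for
$\varphi\in\Gamma_0(\XX)$ with steps $(\gamma_n)_{n\in\NN}$ is a
sequence in $U$ that satisfies \eqref{e:alg} with $\psi=0$ for some
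$(\varepsilon_n)_{n\in\NN}\in\ell^1_+(\NN)$. Errors must be allowed
here, since exact proximal points need not exist in a nonreflexive
space.

\subsection{A characterization of reflexivity}

The proof encodes trees in a convex set, in the spirit of Kaufman's
construction of non-Borel sets in nonreflexive spaces \cite{Kaufman}.

\begin{theorem}\label{t:char}
Let $\XX$ be a real Banach space. Then the following are equivalent:
\begin{enumerate}
\item\label{c:i}
$\XX$ is reflexive.
\item\label{c:ii}
Some kernel on $\XX$ has a compactifying rule.
\item\label{c:iii}
Some kernel on $\XX$ has a rule such that, for every
$\varphi\in\Gamma_0(\XX)$ with $U\cap\Argmin\varphi\neq\varnothing$,
every inexact proximal sequence with $\inf_n\gamma_n>0$ converges
strongly to a minimizer of $\varphi$.
\item\label{c:iv}
The same as \ref{c:iii}, with $\gamma_n\equiv1$ and weak convergence.
\end{enumerate}
\end{theorem}

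\begin{proof}
Theorems~\ref{t:main} and~\ref{t:prox}, with $f=q$, show that
\ref{c:i} implies \ref{c:ii} and \ref{c:iii}, and \ref{c:iii} clearly
implies \ref{c:iv}. Suppose now that $\XX$ is not reflexive and has a
rule as in \ref{c:ii} or \ref{c:iv}.

\emph{A convex set.} Fix a unit vector $u^*\in\XX^*$. The closed
convex set $\{x\mid\|x\|\leq3,\ \pair{x}{u^*}=1\}$ is bounded and does
not contain $0$. It is not weakly compact, since it contains a
translate of the unit ball of $\ker u^*$. It therefore contains a
basic sequence \cite[Theorem~1.5.6]{AK}. We index this sequence as
$(e_\nu)$ by an enumeration $\nu_0=\varnothing,\nu_1,\nu_2,\dots$ of
the set $\NN^{<\NN}$ of finite sequences of integers, and we extend
its coordinate functionals to $e_\nu^*\in\XX^*$. Take $w\in U$ and
$\rho>0$ such that the closed ball with center $w$ and radius $6\rho$
lies in $U$. Set
\begin{align*}
Q&=\Big\{a\in\ell^1(\NN^{<\NN})\;\Big|\;a\geq0,\ a_\varnothing=1,\
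(\forall\nu)\ \textstyle\sum_{i\in\NN}a_{(\nu,i)}=a_\nu/2\Big\},\\
La&=w+\rho\textstyle\sum_\nu a_\nu e_\nu,\qquad B=L(Q).
\end{align*}
The set $Q$ is closed and convex, and its elements have norm $2$.
Thus $B$ is a bounded convex subset of $U$. Suppose that $a^n\in Q$
and $La^n\weakly x$. Then $(x-w)/\rho$ belongs to the closed span of
the basic sequence, and its coordinates are
$a_\nu=\lim_na^n_\nu\geq0$. Applying $u^*$ gives $\sum_\nu a_\nu=2$.
By Scheff\'e's lemma, $a^n\to a$ in $\ell^1$. Hence $B$ is closed, and
its weakly convergent sequences converge strongly.

\emph{Linear objectives.} Let $\mathcal T$ be the compact metrizable
space of nonempty trees $T\subset\NN^{<\NN}$, with the product
topology. Let $\mathcal I$ be the set of trees that have an infinite
branch. The set $\mathcal I$ is not Borel
\cite[Theorem~27.1]{Kechris}. Fix any strictly positive
$(\varepsilon_n)_{n\in\NN}\in\ell^1_+(\NN)$, and choose $c_k>0$ such
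that $c_k\to0$ and
$(\diam B)\sum_{k>n}c_k\|e^*_{\nu_k}\|\leq\varepsilon_n/2$ for every
$n$. For $T\in\mathcal T$, set
\[
\ell_T=\sum_{k\geq1,\ \nu_k\notin T}c_ke^*_{\nu_k}
\quad\text{and}\quad\varphi_T=\pair{\cdot-w}{\ell_T}+\iota_B.
\]
Then $\varphi_T(La)=\rho\sum_{\nu_k\notin T}c_ka_{\nu_k}\geq0$ for
$a\in Q$. Every infinite branch of $\NN^{<\NN}$ supports an element of
$Q$, with mass $2^{-m}$ at depth $m$. Using the branches
$(i,0,0,\dots)$ with $i\to+\infty$, we see that $\inf\varphi_T=0$. For
$a\in Q$, every node of positive mass has a child of positive mass.
Consequently,
\begin{equation}\label{e:IF}
\Argmin\varphi_T\neq\varnothing\quad\Leftrightarrow\quad
T\in\mathcal I.
\end{equation}

\emph{Orbits.} Fix $x_0\in B$, and let $\ell_{T,n}$ be the part of
$\ell_T$ with $k\leq n$. Given $x_0,\dots,x_n$ in $B$, apply Ekeland's
variational principle to $\ell_{T,n}+D^{f_n}(\cdot,x_n)$ on $B$ with
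the constant $\varepsilon_n/(2\diam B)$, and differentiate along
segments. This produces $x_{n+1}\in B$ such that, for every $y\in B$,
\[
\pair{y-x_{n+1}}{\nabla f_n(x_n)-\nabla f_n(x_{n+1})}
\leq\pair{y-x_{n+1}}{\ell_{T,n}}+\varepsilon_n/2
\leq\pair{y-x_{n+1}}{\ell_T}+\varepsilon_n.
\]
We thus obtain an inexact proximal sequence $(x_n(T))_{n\in\NN}$ for
$\varphi_T$ with unit steps. By induction, the choices can be made so
that $x_{n+1}(T)$ depends only on $T\cap\{\nu_1,\dots,\nu_n\}$. Each
map $T\mapsto x_n(T)$ is then continuous, whatever the rule, and so is
$T\mapsto\ell_T$. Relative compactness is expressed by
$(\forall j)(\exists m)(\forall n)(\exists i\leq m)$
$\|x_n-x_i\|\leq2^{-j}$. Hence
\[
\mathcal G=\big\{T\in\mathcal T\;\big|\;(x_n(T))_{n\in\NN}
\text{ is relatively compact and }\varphi_T(x_n(T))\to0\big\}
\]
is a Borel set.

By \eqref{e:IF}, $\mathcal G\subset\mathcal I$. Conversely, let
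$T\in\mathcal I$. Under \ref{c:iv}, $(x_n(T))_{n\in\NN}$ converges
weakly, hence strongly, to a minimizer, and so $T\in\mathcal G$. Under
\ref{c:ii}, note that \eqref{e:desc} and \eqref{e:sum} with $\psi=0$
hold for any monotone rule in any Banach space. They show that the
sequence has a target and that $\varphi_T(x_n(T))\to0$, so again
$T\in\mathcal G$. Thus $\mathcal I=\mathcal G$ is Borel, a
contradiction.
\end{proof}

\subsection{An obstruction to ordered rules}

Our last result shows that, to cover all reflexive spaces, it was
necessary to weaken the global order to \eqref{e:mon}. Tsirelson's
original space \cite{Tsirelson} is reflexive and has a normalized
$1$-unconditional basis $(e_k)_{k\geq1}$ such that
\begin{equation}\label{e:T}
\Big\|\sum_{i=1}^N\pm e_{k_i}\Big\|\leq2
\quad\text{whenever}\quad N<k_1<\dots<k_N.
\end{equation}
By reflexivity, $e_k\weakly0$.

\begin{theorem}\label{t:T}
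Let $\XX$ be Tsirelson's space and let $f$ be a kernel such that
$0\in U$ and $D^f(0,y_n)\to0\Rightarrow y_n\to0$ (for instance, the
square of an equivalent smooth norm). Let $\alpha>0$, let
$(\eta_n)_{n\in\NN}\in\ell^1_+(\NN)$, and consider a rule that always
satisfies $(1+\eta_n)f_n\succcurlyeq f_{n+1}$ and
$f_n\succcurlyeq\alpha f$. Then there exist a Lipschitzian convex
function $\varphi$ with $0\in\Argmin\varphi$ and an inexact proximal
sequence for $\varphi$, with steps $\gamma_n\geq1$, that has no strong
cluster point. In particular, the rule is not compactifying.
\end{theorem}

\begin{proof}
Dividing $f_n$ by $\prod_{k<n}(1+\eta_k)$ only rescales $\alpha$, the
steps, and the errors by bounded factors. We may thus assume that the
rule is ordered. Fix $x_0=0$ and write $V_n=D^{f_n}(\cdot,0)$. Choose
$\delta>0$ such that $\Omega=\{x\mid\|x\|\leq8\delta\}$ lies in $U$
and $V_0$ is bounded on $\Omega$. Then choose $\rho>0$ such that
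\begin{equation}\label{e:rho}
\alpha D^f(0,x)\leq\rho\quad\Rightarrow\quad\|x\|<\delta.
\end{equation}
Let $\mathcal C$ be the cone of bounded convex functions
$g\colon\Omega\to\left[0,+\infty\right[$ with $g(0)=0$. It contains
$V_n$ and $V_m-V_n$ for $m\leq n$.

\emph{Step 1: directions in which drops are small.} Take limits along
a fixed free ultrafilter on $\NN$, let $\xi,\xi_1,\xi_2,\dots$ be
independent symmetric signs, and set
\[
\Lambda_N(g)=\lim_{k_1}\cdots\lim_{k_N}\mathsf{E}\,g(Y),
\quad\text{where}\quad Y=4\delta\sum_{i=1}^N\xi_ie_{k_i}.
\]
By \eqref{e:T}, $\Lambda_N$ is well defined and additive on
$\mathcal C$, and $\Lambda_N(g)\leq\sup g$. By Jensen's inequality,
$\Lambda_N(g)$ increases with $N$ to a finite limit $\Lambda(g)$.
Given $V\in\mathcal C$ and $\theta>0$, call $k$
\emph{$(V,\theta)$-good} if
\[
g(4\delta e_k)\leq2\Lambda(g)+\theta
\quad\text{whenever}\quad g\in\mathcal C\text{ and }V-g\in\mathcal C.
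\]
We claim that the set of good indices belongs to the ultrafilter.
Suppose not, and choose a violating function $g_k$ for each bad $k$.
For $N+1<k<k_1<\dots<k_N$, Jensen's inequality applied to $V-g_k$ and
then to $g_k$ gives
\begin{align*}
\mathsf{E}\,V(Y+4\delta\xi e_k)-\mathsf{E}\,V(Y)
&\geq\mathsf{E}\,g_k(Y+4\delta\xi e_k)-\mathsf{E}\,g_k(Y)\\
&\geq\tfrac12g_k(4\delta e_k)-\mathsf{E}\,g_k(Y).
\end{align*}
Passing to the limit in $k_N,\dots,k_1$, and $k$, we get
$\Lambda_{N+1}(V)-\Lambda_N(V)\geq\theta/2$ for every $N$. This
contradicts the boundedness of $V$.

\emph{Step 2: the sequence.} Choose $x_1,\dots,x_m$ so that
$\Lambda(V_m)$ is within $\rho/16$ of its infimum over all finite
sequences starting at $0$. Every continuation then satisfies
\begin{equation}\label{e:budget}
(\forall n\geq m)\quad\Lambda(V_m-V_n)\leq\rho/16.
\end{equation}
Set $\theta_j=2^{-j-4}\rho$ and
$u_i=\nabla f_i(x_i)-\nabla f_i(x_{i+1})$. Take a
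$(V_m,\theta_0)$-good index $k_0$. By \eqref{e:rho} and continuity, we
can choose $x_{m+1}\in[0,\delta]e_{k_0}$ with
$D^{f_m}(0,x_{m+1})=\rho$.

We continue in stages. Stage $j\in\NN$ starts at an index $n$ such
that $x_n$ is a nonnegative multiple of $e=e_{k_j}$. Choose a
$(V_n,\theta_{j+1})$-good index $k_{j+1}>k_j$ such that
$e'=e_{k_{j+1}}$ satisfies
\begin{equation}\label{e:far}
(\forall i<n)\quad|\pair{e'}{u_i}|\leq2^{-i}.
\end{equation}
For $t\in[0,1]$, set $K_t=\{ae+be'\mid a,b\geq0,\ b\geq t(a+b)\}$.
These cones decrease to the ray through $e'$. The stage consists of
$N$ steps, with $N$ chosen below. For $n\leq i<n+N$ and
$t=(i+1-n)/N$, let $x_{i+1}$ minimize $D^{f_i}(\cdot,x_i)$ over
$\{x\in K_t\mid\|x\|\leq\delta\}$. This set contains $0$, so by
induction $D^{f_i}(0,x_{i+1})\leq D^{f_i}(0,x_i)\leq\rho$, and hence
$\|x_{i+1}\|<\delta$. Thus $x_{i+1}$ is a minimizer over the whole
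cone, and
\begin{equation}\label{e:cone}
(\forall y\in K_t)\quad\pair{y}{u_i}\leq0=\pair{x_{i+1}}{u_i}.
\end{equation}

The quantity $D^{f_i}(0,x_i)$ decreases for two reasons. First, by
\eqref{e:3pt} and \eqref{e:cone}, the move to $x_{i+1}$ lowers it by
$D^{f_i}(x_{i+1},x_i)$. Write $x_i=ae+be'\in K_{t-1/N}$, where
$a,b\in[0,\delta]$. The point $y=x_i+\min\{a,(a+b)/N\}(e'-e)$ lies in
$K_t\cap\Omega$, and $\|y-x_i\|\leq4\delta/N$. The restriction of
$f_0$ to $U\cap\operatorname{span}\{e,e'\}$ is $C^1$. Therefore
$D^{f_i}(x_{i+1},x_i)\leq D^{f_0}(y,x_i)=o(1/N)$, with a bound that
depends only on $f_0$, $\delta$, $e$, and $e'$. We fix $N$ so that
these losses sum to at most $\theta_j$ over the stage.

Second, with $g_i=V_i-V_{i+1}$ and $x=x_{i+1}$, the change of kernel
lowers it by
\[
\pair{x}{\nabla g_i(x)}-g_i(x)\leq g_i(2x)
\leq\tfrac12g_i(4\delta e)+\tfrac12g_i(4\delta e').
\]
Apply the goodness of $k_j$ and $k_{j+1}$ to $g=V_n-V_{n+N}$. It shows
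that these losses sum to at most $2\Lambda(V_n-V_{n+N})+\theta_j$ over
the stage. Likewise, the change from $f_m$ to $f_{m+1}$ costs at most
$2\Lambda(V_m-V_{m+1})+\theta_0$.

By \eqref{e:budget}, the total loss is at most
$\rho/8+\theta_0+2\sum_j\theta_j<\rho/2$. Hence
$D^{f_0}(0,x_i)\geq D^{f_i}(0,x_i)\geq\rho/2$ for $i>m$. Since
$x_i\weakly0$, the sequence has no strong cluster point.

\emph{Step 3: the objective.} Let $\beta_i$ be the supremum of
$\pair{y-x_{i+1}}{u_i}$ over $y\in\{0\}\cup\{x_l\mid l>i\}$. It is
finite and nonnegative. If step $i$ belongs to stage $j$, each such
$y$ is the sum of a point of $K_t$ and of at most two terms
$ce_{k_{j'}}$ with $j'\geq j+2$ and $c\in[0,\delta]$. By \eqref{e:far}
and \eqref{e:cone}, $\beta_i\leq2^{1-i}\delta$ for $i>m$. Set
$\gamma_0=1$, $\gamma_i=\gamma_{i-1}\max\{1,2^i\|u_i\|\}$, and
\[
\varphi(y)=\sup_{l\in\NN}\gamma_l^{-1}
\max\big\{0,\pair{y-x_{l+1}}{u_l}-\beta_l\big\}.
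\]
Then $\varphi$ is convex and Lipschitzian, and
$\varphi\geq0=\varphi(0)$. At $y=x_{i+1}$ the terms with $l\leq i$
vanish. Hence $\gamma_i\varphi(x_{i+1})\leq2^{-i}d$, where $d$ is the
diameter of the sequence. It follows that, for every $y\in\XX$,
\[
\gamma_i\varphi(x_{i+1})+\pair{y-x_{i+1}}{u_i}
\leq\gamma_i\varphi(y)+\beta_i+2^{-i}d.
\]
This is \eqref{e:alg} with $\psi=0$ and summable errors. By
\eqref{e:desc}, $0$ is a target, which gives the last assertion.
\end{proof}

\begin{remark}
Proposition~\ref{p:ord} and Theorem~\ref{t:T} do not determine which
reflexive spaces have an ordered compactifying rule. In particular, we
do not know whether every superreflexive space has one.
\end{remark}

\end{document}
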